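# The price of rank preservation: minimax rates for causal mediation with a post-treatment confounder

Claude

*Autonomous unpublished manuscript*

## Abstract

Natural direct and indirect effects can be identified under post-treatment confounding by joining the two potential values of the confounder with a Gaussian copula. The copula correlation $\rho$ is then varied in a sensitivity analysis. We ask how the attainable precision depends on $\rho$. Let the outcome regression and the mediator probabilities have smoothness $\alpha$ and $\beta$, and let the law of the confounder have smoothness $\gamma$ in $d\ge1$ covariates, with $\alpha,\beta,\gamma\le1$. At $\rho=1$, which is rank preservation, we show that the minimax rate is exactly
$$n^{-1/2}+(n\log n)^{-(\alpha+\beta)\gamma/(2\gamma+d)}.$$
This can be polynomially slower than $n^{-1/2}$ even when every fixed $\rho<1$ allows the parametric rate. We also locate the transition between the two regimes. The optimal estimator replaces estimated ranks by unbiased polynomial scores. Without covariates, the parametric rate holds at $\rho=1$ if and only if $\alpha+\beta>1$, and for $\alpha+\beta>1/2$ we find the minimax rate under every prior on $\rho$.

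## 1 Introduction

A trial that finds an effect usually prompts a second question, about the route by which the effect arises. Mediation analysis answers it by splitting the effect of a treatment $Z$ on an outcome $Y$ into a natural indirect effect (NIE), carried by a mediator $M$, and a natural direct effect (NDE) (Robins and Greenland, 1992).

This split is generally unidentified when a variable $V$ responds to treatment and then influences both $M$ and $Y$. The missing ingredient is the joint law of the potential values $V_0$ and $V_1$. In the Rural LITE weight-loss trial, analyzed by Bae et al. (2024) and Zhang and Daniels (2026), $V$ is weight change at six months, $M$ is attendance, and $Y$ is weight change at two years.

Robins and Richardson (2010) restore identification by taking $V_0$ and $V_1$ to be either independent or deterministically related, as under rank preservation. Hong et al. (2023) connect these extremes through a correlation parameter $\rho$. Bae et al. (2024) do so with a Gaussian copula and nonparametric margins. Levis and Bonvini (2026) instead bound the effects over all couplings.

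Inference has so far been studied for smooth copulas. Zhang and Daniels (2026) propose a one-step corrected posterior aimed at root-$n$ inference. Lu et al. (2026) develop semiparametric estimators under a copula assumption in principal stratification, and Escanciano and Gazzei (2026) debias general functionals of conditional distributions. These works give sufficient conditions for the parametric rate. The conditions of Zhang and Daniels keep $\rho$ away from one, whereas their uniform and triangular priors extend up to one.

This raises a question that, to our knowledge, has not been asked. Changing $\rho$ leaves the likelihood untouched, but does it change how accurately the effects can be estimated?

Two lines of minimax theory provide benchmarks. For standard doubly robust functionals of two regressions on $D$ variables, the parametric rate requires $\alpha+\beta\ge D/2$ (Robins et al., 2009). For a known functional of limited smoothness, the exponent depends on that smoothness (Ibragimov et al., 1986; Koltchinskii and Zhilova, 2021). The closest methods are those for $L_r$ norms in white noise, where polynomial approximation and moment-matched priors give an effective sample size of $n\log n$ (Lepski et al., 1999; Han et al., 2020). We borrow both principles. In our problem the nonsmooth function is itself unknown, since it is assembled from two regressions observed in different arms and indexed by unobserved ranks.

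We prove three results.

1. We find the exact minimax rate under rank preservation, including its logarithmic factor. When $\gamma=1$, the parametric rate is attainable if and only if $\alpha+\beta\ge(d+2)/2$. The regressions have only $d+1$ arguments, so the unobserved rank counts as two dimensions.
2. For $\alpha+\beta<2$, we show that the slow rate is confined to $1-\rho\le n^{-2\gamma/(2\gamma+d)+o(1)}$, and that this exponent is sharp.
3. Without covariates and for $\alpha+\beta>1/2$, we find the rate for every $\rho$ and every prior on $\rho$.

Section 2 defines the model, Section 3 constructs the estimators, and Section 4 states the results. Section 5 discusses their scope. All proofs are in the supplementary material.

## 2 Causal Estimands, Identification, and Statistical Model

### 2.1 Causal Estimands and Notation

We observe $n$ independent copies of $(C,Z,V,M,Y)$. Here $C\in[0,1]^d$, $Z\in\{0,1\}$, $V,Y\in[0,1]$, and $M\in\{1,\dots,q\}$ for a fixed $q\ge2$. The case $d=0$ means that there are no covariates. With the usual potential variables and consistency,
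$$\mathrm{NIE}=\mathbb E[Y_{1,M_1}-Y_{1,M_0}],\qquad \mathrm{NDE}=\mathbb E[Y_{1,M_0}-Y_{0,M_0}].$$
Let $F_z(\cdot\mid c)$ be the distribution function of $V$ given $Z=z$ and $C=c$, and let $Q_z(\cdot\mid c)$ be its inverse. Write
$$g_z(m\mid v,c)=\mathbb P(M=m\mid V=v,Z=z,C=c),$$
$$\mu(m,v,c)=\mathbb E[Y\mid M=m,V=v,Z=1,C=c].$$

### 2.2 Causal Identification Assumptions

**Assumption 1 (Randomization).** $Z$ is Bernoulli$(1/2)$ and independent of $C$ and all potential variables.

**Assumption 2 (Mediator ignorability).** $Y_{1,m}\perp(M_0,M_1)\mid V_1,C$ and $M_0\perp V_1\mid V_0,C$.

**Assumption 3 (Gaussian copula).** Given $C$, the ranks $F_0(V_0\mid C)$ and $F_1(V_1\mid C)$ follow the Gaussian copula with correlation $\rho\in[0,1]$.

At $\rho=1$, a participant would hold the same rank among comparable participants in either arm.

Let $\Phi$ be the standard normal distribution function and $\xi$ a standard normal variable. Define
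$$T_\rho f(u)=\mathbb E f\big(\Phi\{\rho\Phi^{-1}(u)+\sqrt{1-\rho^2}\,\xi\}\big),$$
so that $T_1$ is the identity. On the rank scale, the two regressions are
$$a_{m,c}(u)=\mu(m,Q_1(u\mid c),c),\qquad b_{m,c}(u)=g_0(m\mid Q_0(u\mid c),c).$$
Let $\langle\cdot,\cdot\rangle$ be the inner product of $L^2[0,1]$. The identification formula of Hong et al. (2023) and Bae et al. (2024) becomes
$$\mathbb E[Y_{1,M_0}]=\sum_m\mathbb E[\mu(m,V_1,C)g_0(m\mid V_0,C)]=\sum_m\mathbb E\langle a_{m,C},T_\rho b_{m,C}\rangle=:\chi_\rho .$$
The other two means in the NIE and NDE are the arm means of $Y$.

### 2.3 Overlap and Smoothness Assumptions

Fix $\alpha,\beta,\gamma\in(0,1]$ and $L\ge q$, and put $s=\alpha+\beta$.

**Assumption 4 (Overlap).** The density of $C$ lies in $[1/L,L]$. Each $F_z(\cdot\mid c)$ has a density of at least $1/L$ on $[0,1]$, and $g_1\ge1/L$.

**Assumption 5 (Regression smoothness).** As functions of $(v,c)$, $\mu$ is $\alpha$-Hölder and $g_0,g_1$ are $\beta$-Hölder, all with constant $L$.

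**Assumption 6 (Confounder smoothness).** For $z=0,1$ and $t\in\mathbb R^d$,
$$\int_{\{c:\ c,\,c+t\in[0,1]^d\}}\|F_z(\cdot\mid c+t)-F_z(\cdot\mid c)\|_\infty^2\,dc\le L^2|t|^{2\gamma}.$$

Assumption 6 is a mean-square (Nikolskii) Hölder condition. It holds whenever $F_z$ is $\gamma$-Hölder in $c$ with constant $L$.

Let $\mathcal P$ be the class of observed-data laws satisfying Assumptions 1 and 4–6. For a probability measure $\pi$ on $[0,1]$, define the prior-averaged target and its minimax risk by
$$\chi_\pi=\int\chi_\rho\,\pi(d\rho),\qquad R_n(\pi)=\inf_{\hat\chi}\sup_{P\in\mathcal P}\mathbb E_P|\hat\chi-\chi_\pi(P)|.$$
We write $R_n(\rho)$ when $\pi$ is a point mass. The relations $\lesssim$ and $\asymp$ hold for large $n$. Their constants depend only on $(d,q,\alpha,\beta,\gamma,L)$ unless stated otherwise.

## 3 Estimation of Causal Effects

The construction is repeated for each mediator value $m$. Put $I_i=\mathbf 1\{M_i=m\}$.

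### 3.1 Pseudo-Outcomes for the Treated Arm

Partition the $(v,c)$ space into cubic *cells* of side
$$\ell=1/\lceil(n/\log^2n)^{1/(d+1)}\rceil.$$
In each cell, divide the treated subjects by index into three groups whose sizes differ by at most one. Order the groups cyclically.

For subject $i$, let $\hat\mu_i$ be the mean outcome among members of the next group with $M=m$, or zero if there are none. Let $\hat g_i=(S+1)/(n'+1)$, where the remaining group has $n'$ members, of whom $S$ have $M=m$. Set
$$A_i=\hat\mu_i+I_i(Y_i-\hat\mu_i)/\hat g_i .$$
Fitting the two nuisances on separate subsamples follows Newey and Robins (2018).

### 3.2 G-Computation on the Rank Scale

For a polynomial $\phi$ of degree less than $N$, let $\phi^*(0),\dots,\phi^*(N-1)$ be its Bernstein coefficients. They are determined by
$$\mathbb E\,\phi^*(\mathrm{Bin}(N-1,u))=\phi(u)\quad\text{for all }u\in[0,1].$$
Thus $\phi^*$ at a sample rank is unbiased for $\phi$ at the population rank. The estimators are computed as follows.

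1. Partition $[0,1]^d$ into *cubes* $B$ of side $h$. Let $N_{zB}$ count the arm-$z$ subjects in $B$, and let $\hat p_B=(N_{0B}+N_{1B})/n$. There is one cube when $d=0$.
2. Within each cube and arm, rank the subjects by $V$, giving $R_i\in\{0,\dots,N_{zB}-1\}$. Assign the mark $X_i=A_i$ to treated subjects and $X_i=I_i$ to controls.
3. Form a function $\hat f$ on $[0,1]$, called $\hat a_{m,B}$ in the treated arm and $\hat b_{m,B}$ in the control arm.
   - The **step estimator** sets $\hat f=X_i$ on $(R_i/N_{zB},(R_i+1)/N_{zB}]$.
   - The **polynomial estimator** uses the orthonormal Legendre polynomials $P_k$ on $[0,1]$ and sets
   $$\hat f=\sum_{k=0}^K\Big\{\frac1{N_{zB}}\sum_iX_iP_k^*(R_i)\Big\}P_k .$$
4. Return $\hat\chi_\rho=\sum_m\sum_B\hat p_B\langle\hat a_{m,B},T_\rho\hat b_{m,B}\rangle$, truncated to $[0,1]$. Return zero if any step is undefined. Estimate $\chi_\pi$ by $\int\hat\chi_\rho\,\pi(d\rho)$.

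Up to normalization, the polynomial coefficients are the sample L-comoments of Serfling and Xiao (2007), which extend the L-moments of Hosking (1990).

## 4 Minimax Theory

### 4.1 Main Theoretical Result: The Rate under Rank Preservation

For $d\ge1$, put
$$\epsilon_n=(n\log n)^{-\gamma/(2\gamma+d)}.$$

**Theorem 4.1.** Let $d\ge1$. There is $\kappa>0$ such that, uniformly over $1-\kappa\epsilon_n^2\le\rho\le1$,
$$R_n(\rho)\asymp n^{-1/2}+\epsilon_n^{\,\alpha+\beta}.$$
The polynomial estimator satisfies the upper bound uniformly over all $\rho\in[0,1]$. It uses $1/h=\lceil\epsilon_n^{-1/\gamma}\rceil$ and the largest power of two $K\le\eta\sqrt{nh^d\log n}$, for a small constant $\eta>0$.

In particular, root-$n$ estimation at $\rho=1$ is possible if and only if
$$\alpha+\beta\ge1+\frac d{2\gamma}.$$
The lower bound $\epsilon_n^s$ holds even when $\mu$, $g_0$, $g_1$, $F_0$ and the law of $C$ are known. It comes entirely from not knowing the ranks in one arm.

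**Remark 4.1.** The exponent does not depend on the mean-square form of Assumption 6. If the conditional density of $V$ must be $\gamma$-Hölder in $c$ and infinitely differentiable in $v$, the risk at $\rho=1$ is still at least $n^{-o(1)}\epsilon_n^s$. See Section B.3.

### 4.2 Rates away from Rank Preservation

**Theorem 4.2.** Let $d\ge1$.

(a) Suppose $s<2$. For every $t>0$ there is $t'>0$ such that, uniformly over $1-\rho\ge n^t\epsilon_n^2$,
$$R_n(\rho)\lesssim n^{-1/2}+n^{-t'}\epsilon_n^s .$$

(b) Suppose $\pi([1-x,1])\le L_\pi x$ for all $x\in(0,1]$. Then
$$R_n(\pi)\lesssim n^{-1/2}+\Big(\frac{\log n}n\Big)^{s\gamma/(s\gamma+d)}+\Big(\frac{\log^2n}n\Big)^{s/(d+1)} .$$

The constants may depend on $t$ and $L_\pi$. The step estimator achieves both bounds.

Part (b) covers every fixed $\rho<1$, as well as the uniform and triangular priors. For example, take $d=\gamma=1$ and $\alpha=\beta=0.6$. Each of those targets is estimable at rate $n^{-1/2}$, while the best rate at $\rho=1$ is $(n\log n)^{-2/5}$.

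### 4.3 Discussion on the Case without Covariates

Put $k_\rho=(1-\rho)^{-1/2}$, with $k_1=\infty$, and
$$r_n(\rho)=n^{-1/2}\sum_{j\ge0:\ 2^j\le\min(\sqrt n,\,k_\rho)}2^{j(1-s)} .$$

**Theorem 4.3.** Let $d=0$. Uniformly over all probability measures $\pi$ on $[0,1]$,
$$\int r_n\,d\pi\ \lesssim\ R_n(\pi)\ \lesssim\ \int r_n\,d\pi+\Big(\frac{\log^2n}{n}\Big)^s .$$
The step estimator achieves the upper bound. Hence $R_n(\pi)\asymp\int r_n\,d\pi$ when $s>1/2$. For every $s$,
$$R_n(1)\asymp\begin{cases}n^{-s/2},&s<1,\\ n^{-1/2}\log n,&s=1,\\ n^{-1/2},&s>1.\end{cases}$$

Here the estimator needs no knowledge of $\alpha$ or $\beta$. The threshold $\alpha+\beta>1$ is Young's (1936) condition for the integral $\int b\,da$ to exist. That integral measures the response of $\int ab$ to a small shift of the ranks.

When $1/2<s<1$, a fixed prior gives the parametric rate exactly when $\int(1-\rho)^{(s-1)/2}\pi(d\rho)<\infty$.

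### 4.4 Discussion on Interval Estimation

**Corollary 4.4.** Theorems 4.1–4.3 also hold for the NIE and the NDE. Any interval with coverage at least $0.95$ throughout $\mathcal P$ has maximal expected length at least a constant times the corresponding lower bound.

This applies to credible intervals too. In the slow regime, no posterior correction can deliver both uniform coverage and length of order $n^{-1/2}$.

## 5 Discussion

The copula correlation affects both the target and the accuracy with which it can be learned. For $\rho<1$, the copula averages over nearby ranks and absorbs errors in them. Rank preservation removes this averaging.

Rural LITE has two continuous covariates, age and body mass index. Within our smoothness range, $d=2$ permits the parametric rate at $\rho=1$ only when $\alpha=\beta=\gamma=1$. In every other case in that range, averages under the priors of Zhang and Daniels are polynomially easier to estimate than the endpoint.

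The results have several limits. The upper bounds assume complete randomized data, a finitely supported mediator and smoothness orders of at most one. When $d\ge1$, the tuning depends on the smoothness. Theorem 4.2 locates the transition, but we do not claim that its nonparametric terms are optimal. We have not studied finite-sample performance.

# Supplementary material

Write $T=T_\rho$ and $w(u)=u(1-u)$. The symbols $\|\cdot\|$, $\mathrm{Lip}$ and $\mathrm{TV}$ denote the $L^2$ norm, the Lipschitz constant and the total variation. Let $\Pi_k$ be the projection onto polynomials of degree at most $k$, and let $\Pi_k^\perp$ be the complementary projection.

Call $f:[0,1]\to[0,1]$ **$(\alpha,k)$-regular** if it is uniformly within $O(k^{-\alpha})$ of a function with $\alpha$-Hölder constant $O(1)$. For $1\le j\le k$, interpolate that function linearly at multiples of $1/\lceil j\rceil$. This gives $f_{[j]}$ with
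$$\|f-f_{[j]}\|_\infty\lesssim j^{-\alpha},\qquad \mathrm{Lip}(f_{[j]})\lesssim j^{1-\alpha}.\tag{1}$$

## A Proofs of the Upper Bounds

### A.1 A Common Reduction

Fix $m$ and drop it from the notation. Put $N=nh^d$, which is at least a positive power of $n$ in every use below. By Chernoff's bound, with probability $1-O(1/n)$,
$$N/(4L)\le N_{zB}\le LN\quad\text{for all }z,B.\tag{2}$$
The loss is at most one, so events of probability $O(1/n)$ can be ignored. Truncation only reduces the loss.

Let $\bar F_z$ be the distribution function of $V$ given $Z=z$ and $C\in B$. Put $U=\bar F_Z(V)$ and
$$\bar a_B(u)=\mathbb E[\mu(m,V,C)\mid U=u,Z=1,C\in B],\qquad \bar b_B(u)=\mathbb E[I\mid U=u,Z=0,C\in B].$$
By Lemma C.3, these functions are $(\alpha,1/h)$- and $(\beta,1/h)$-regular.

The sum $\sum_B\hat p_B\langle\bar a_B,T\bar b_B\rangle$ is an average of $n$ bounded independent variables. By the same lemma, it is within $O(n^{-1/2}+h^{s\gamma})$ of the target in mean. When $d=0$, it equals the target and both functions are Hölder.

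Let $\tilde a_B$ be $\hat a_B$ computed with the marks $\mu_i=\mu(m,V_i,C_i)$ in place of $A_i$. It remains to bound
$$E_1=\sum_B\hat p_B\langle\hat a_B-\tilde a_B,T\hat b_B\rangle,\qquad E_2=\sum_B\hat p_B\{\langle\tilde a_B,T\hat b_B\rangle-\langle\bar a_B,T\bar b_B\rangle\}.$$
We bound $E_1$ by Lemma C.2. For $E_2$, we condition only on the arm and cube of each subject, and assume (2). The samples in different cubes and arms are then independent. Each is i.i.d. with $U$ uniform, and $\sum_B\hat p_B^2\lesssim h^d$.

### A.2 The Step Estimator

Here $E_1=\sum_iW_i(A_i-\mu_i)$ with $|W_i|\lesssim1/n$. Lemma C.2 bounds its contribution by $O(\ell^s+n^{-1/2})$.

For $E_2$, condition also on the $V_i$. The marks are independent, and changing one changes $\langle\tilde a_B,T\hat b_B\rangle$ by $O(1/N)$. The conditional variance is therefore $O(1/N)$. The conditional mean is $\langle\bar a_B\circ G_1,T(\bar b_B\circ G_0)\rangle$, where $G_z$ is the empirical quantile function of the $U_i$ in arm $z$. Now apply Lemma C.4.

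For $d=0$, the resulting risk is $O(r_n(\rho)+\ell^s)$. Integrating over $\pi$ proves the upper bound of Theorem 4.3.

For $d\ge1$ and $k_\rho\le\min(\sqrt N,1/h)$, we have $h^{d/2}r_N(\rho)=r_n(\rho)$. Hence
$$\mathbb E|\hat\chi_\rho-\chi_\rho|\lesssim h^{s\gamma}+\ell^s+r_n(\rho)+k_\rho^{2-s}\frac{\log N}N .\tag{3}$$

*Proof of Theorem 4.2(a).* We have $k_\rho\le n^{-t/2}/\epsilon_n$. Take $h\asymp n^{-\delta}\epsilon_n^{1/\gamma}$, so that $N\asymp n^{-\delta d}\epsilon_n^{-2}/\log n$. For small $\delta>0$, (3) applies. Its first and last terms are at most of order
$$n^{-\delta s\gamma}\epsilon_n^s\qquad\text{and}\qquad n^{\delta d-t(2-s)/2}\epsilon_n^s\log^2n.$$
Both $\ell/\epsilon_n$ and $n^{-1/2}/\epsilon_n$ decay polynomially. Finally, $r_n(\rho)\lesssim n^{-1/2}$ if $s>1$, and $r_n(\rho)\lesssim n^{-1/2}\epsilon_n^{s-1}\log n$ otherwise. ∎

*Proof of Theorem 4.2(b).* Take $h\asymp(\log n/n)^{1/(s\gamma+d)}$, so that $(\log N)/N\asymp h^{s\gamma}$. The values of $\rho$ excluded from (3) have mass $O(h^2+1/N)=O(h^{s\gamma})$. Integrate (3) over the others, using $r_n(\rho)\lesssim n^{-1/2}k_\rho$ and $\int k_\rho^{\,p}\,d\pi\lesssim1$ for each fixed $p<2$. ∎

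### A.3 The Polynomial Estimator

With the tuning of Theorem 4.1,
$$K\asymp1/\epsilon_n,\qquad N\asymp K^2/\log n,\qquad h\le h^\gamma\asymp1/K.$$
The constants $\lambda_k$ of Lemma C.5 are $O(1)$ for $k\le\sqrt N$. They are at most $\Lambda=n^{16L\eta^2}$ for $k\le K$. By choosing $\eta$ small, we can make $\Lambda$ an arbitrarily small power of $K$. Drop the index $B$ and write $\Pi=\Pi_K$.

**Step 1: Bias.** Legendre's equation is $(wP_j')'=-j(j+1)P_j$. Together with Bessel's inequality, it gives $\sum_jj(j+1)\langle\psi,P_j\rangle^2\le\int w\psi'^2$. Apply this to $\psi=T\bar b_{[k]}$, and use (1) and Lemma C.1(b). Doing the same for $\bar a$, we obtain, for $1\le k\le K$,
$$\|\Pi_k^\perp T\bar b\|\lesssim k^{-\beta},\qquad\|\Pi_k^\perp T\bar a\|\lesssim k^{-\alpha}.\tag{4}$$
These bounds include the case where $T$ is the identity.

By Lemma C.5, $\langle\tilde a,T\hat b\rangle$ has mean $\langle\Pi\bar a,T\Pi\bar b\rangle$. Moreover,
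$$\langle\bar a,T\bar b\rangle-\langle\Pi\bar a,T\Pi\bar b\rangle=\langle\Pi^\perp\bar a,\Pi^\perp T\bar b\rangle+\langle\Pi^\perp T\bar a,\Pi^\perp\bar b\rangle-\langle\Pi^\perp\bar a,T\Pi^\perp\bar b\rangle=O(K^{-s}).$$

**Step 2: Variance.** Put $\Delta_a=\tilde a-\Pi\bar a$ and $\Delta_b=\hat b-\Pi\bar b$. The centered statistic is
$$\langle\Delta_a,T\Pi\bar b\rangle+\langle T\Pi\bar a,\Delta_b\rangle+\langle\Delta_a,T\Delta_b\rangle .$$
We show that each term has standard deviation $O(N^{-1/2}+K^{1/2-s})$.

By (4), the polynomial $\phi=\Pi T\Pi\bar b$ satisfies $\|\Pi_k^\perp\phi\|\lesssim k^{-\beta}$. Split $\phi$ into dyadic blocks of degrees and apply Lemma C.5(b) to each. The first term has standard deviation at most of order
$$N^{-1/2}\sum_{2^j\le K}\lambda_{2^j}^{1/2}\,2^{j(1-s)}.$$
If $s>1$, this is $\lesssim N^{-1/2}(1+\Lambda N^{(1-s)/2})\lesssim N^{-1/2}$. If $s\le1$, it is $\lesssim\Lambda K^{-s}\log^2n\lesssim K^{1/2-s}$. The second term is symmetric.

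For the third term, suppose by symmetry that $\beta\le\alpha$. Lemma C.5(c) gives, for any $\beta$,
$$\mathbb E\|\Delta_b\|^2\lesssim\Lambda K^{-\min(1,2\beta)}\log n .\tag{5}$$
Apply Lemma C.5(b) conditionally on $\Delta_b$. The standard deviation is $\lesssim\Lambda K^{-\alpha-\min(\beta,1/2)}\log n$. If $\beta\le1/2$, this is $O(K^{1/2-s})$. Otherwise $\alpha>1/2$, and it is $O(1/K)=O(N^{-1/2})$.

Averaging over cubes multiplies the standard deviation by $O(h^{d/2})$. Since $h^{d/2}\lesssim K^{-1/2}$, we obtain $\mathbb E|E_2|\lesssim n^{-1/2}+K^{-s}$.

**Step 3: Pseudo-outcomes.** The weights in $E_1$ are $W_i=\hat p_B\hat\phi^*(R_i)/N_{1B}$, where $\hat\phi=\Pi T\hat b=\phi+\Pi T\Delta_b$. Lemma C.5(a), (4) and (5) give
$$\mathbb E\Big[N_{1B}^{-1}\sum_r\hat\phi^*(r)^2\Big]\lesssim1+\Lambda N^{-\beta}+\Lambda\,\mathbb E\|\Delta_b\|^2\lesssim1 .$$
Thus $n\sum_iW_i^2$ has bounded mean on the event (2). By Lemma C.2, $E_1$ contributes $O(\ell^s+n^{-1/2})$. Since $\ell\lesssim\epsilon_n$, the upper bound of Theorem 4.1 follows. ∎

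## B Proofs of the Lower Bounds

### B.1 A Submodel and a Testing Argument

Let $C$ be uniform. Choose a smooth $\tau:[0,1]\to[0,1]$ that vanishes near the endpoints and equals one on $[1/6,5/6]$. Fix $0<\theta_0\le1/12$ with $\theta_0\|\tau'\|_\infty\le1/2$. For a function $\theta$ with $|\theta(c)|\le\theta_0$, set
$$F_0(v\mid c)=v,\qquad F_1(v\mid c)=v-\theta(c)\tau(v).$$
With $\iota=(1,-1,0,\dots,0)$, set
$$g_1=1/q,\qquad g_0=1/q+\kappa_0\iota_mb(v),\qquad \mu=1/2+\kappa_0\iota_ma(v).$$
Let $Y$ be Bernoulli, with conditional mean $1/2$ in the control arm.

If $a$ and $b$ have bounded $\alpha$- and $\beta$-Hölder norms, a small fixed $\kappa_0$ ensures Assumptions 4 and 5. Both arm means equal $1/2$, so $\mathrm{NDE}=-\mathrm{NIE}=\chi_\rho-1/2$.

If $a$ is supported in $[1/3,2/3]$ and extended by zero, then $a(Q_1(u\mid c))=a(u+\theta(c))$. In that case
$$\chi_\rho=\frac12+2\kappa_0^2\int\langle a(\cdot+\theta(c)),Tb\rangle\,dc.\tag{6}$$
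Fix a smooth nonzero $\zeta:\mathbb R\to[0,1]$ supported in $[1/3,2/3]$.

We use Le Cam's testing argument. Suppose two priors on $\mathcal P$ give data laws within total variation distance $1/2$. Suppose also that the target is at most $t$ under the first prior and at least $t+\delta$ under the second. Testing at the midpoint shows that the minimax risk is at least $\delta/8$. Under the first data law, an interval with uniform coverage $0.95$ meets both ranges with probability at least $0.4$. Its maximal expected length is therefore at least $0.4\delta$.

All our lower bounds take this form. Together with root-$n$ estimation of the arm means, they therefore prove Corollary 4.4.

To obtain the parametric bound, take $\theta=0$ and $a\equiv1$. Compare $b\equiv0$ with $b$ equal to a small constant multiple of $n^{-1/2}$. This gives $R_n(\pi)\gtrsim n^{-1/2}$ for every $d$ and $\pi$.

### B.2 The Lower Bound in Theorem 4.3

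Only $s\le1$ remains, so $\alpha,\beta<1$. With sums over powers of two $1\le\omega\le\sqrt n$, take
$$a(v)=\zeta(v)\sum_\omega\omega^{-\alpha}\sin\omega v,\qquad b(v)=\zeta(v)\sum_\omega\omega^{-\beta}\cos\omega v.$$
Their Hölder norms are bounded, because $\sum_\omega\omega^{-\alpha}\min(1,\omega x)\lesssim x^\alpha$, and likewise for $\beta$.

Compare $\theta=0$ with $\theta=\kappa'/\sqrt n$. The chi-squared divergence per observation is $O(\theta^2)$. For small $\kappa'\le1$, the data laws are thus within total variation distance $1/2$. By (6) and Lemma C.6, the targets differ by
$$\kappa_0^2\sum_\omega\omega^{-s}\Gamma_\rho(\omega)\sin(\omega\theta)+O(\theta).$$
Every summand is nonnegative, and $\sin(\omega\theta)\ge\omega\theta/2$. Also $\Gamma_\rho(\omega)\gtrsim1$ when $\omega$ is below a small multiple of $k_\rho$.

The difference is therefore at least $\kappa''r_n(\rho)-O(n^{-1/2})$, uniformly in $\rho$, for some $\kappa''>0$. Integrate over $\pi$ and combine with the parametric bound. ∎

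### B.3 The Lower Bound in Theorem 4.1

**Step 1: Priors.** Use the $J=h^{-d}$ cubes with $1/h=\lceil\epsilon_n^{-1/\gamma}\rceil$, and put $N=n/J$. Let $\omega$ be the power of two in $[\kappa_1/\epsilon_n,2\kappa_1/\epsilon_n)$, where the large constant $\kappa_1$ is chosen below. Then $\omega^2/N\ge\kappa_1^2\log n$. Take
$$a(v)=\omega^{-\alpha}\zeta(v)\sin\omega v,\qquad b(v)=\omega^{-\beta}\zeta(v)\cos\omega v .$$

Let $\upsilon$ be a smooth function with values in $[0,1]$ and compact support in $(0,1)^d$, equal to one on an open set. On the cube $B=c_B+[0,h]^d$, set
$$\theta(c)=\omega^{-1}x_B\,\upsilon((c-c_B)/h).$$

Fix an integer $r\ge3$ with $2r\gamma>d$. Let $p$ be the probability density proportional to $\{\sin(x/(4r))/x\}^{2r}$. Its characteristic function $\hat p$ is a multiple of a convolution of indicators. It is nonnegative and supported in $[-1/2,1/2]$. Moreover, $p$ is entire and
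$$|p(x+iy)|\lesssim e^{|y|/2}(1+|x|)^{-2r}.\tag{7}$$

Put $X=\theta_0\omega$. Under the two priors, draw the $x_B$ independently from the densities proportional to $p(x)(1\pm\sin x)$ on $[-X,X]$. The two normalizing constants are equal and tend to one.

**Step 2: The data laws are close.** Cube membership has the same law for every $\theta$. With probability $1-o(1)$, each cube holds at most $2N$ subjects. Given membership, the cubes are independent under either prior.

Within one cube, the likelihood ratio against $\theta=0$ is the polynomial
$$\mathcal L(x)=\prod_j(1+x\xi_j/\omega),\qquad \xi_j=-Z_j\,\upsilon((C_j-c_B)/h)\,\tau'(V_j).$$
Under $\theta=0$, the $\xi_j$ are independent and centered. For $|x|\le X$ we have $1+x\xi_j/\omega\ge1/2$. Hence
$$|1+(x+iy)\xi_j/\omega|\le1+x\xi_j/\omega+y^2\xi_j^2/\omega^2.$$
With $\kappa_2=2\|\tau'\|_\infty^2$ and $y_0=\omega^2/(4\kappa_2N)$, it follows that
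$$\mathbb E_0|\mathcal L(x+iy)|\le\exp(\kappa_2Ny^2/\omega^2)\le e^{y/4}\qquad(0\le y\le y_0).$$

Move the contour $[-X,X]$ to the other three sides of the rectangle of height $y_0$. By (7) and $|e^{i(x+iy)}|=e^{-y}$,
$$\mathbb E_0\Big|\int_{-X}^Xp(x)e^{ix}\mathcal L(x)\,dx\Big|\lesssim e^{-y_0/4}+X^{-2r}.$$
Up to a bounded factor, the imaginary part of this integral is the difference of the two mixture densities. Summing over cubes bounds the total variation distance by
$$o(1)+O\{J(e^{-y_0/4}+X^{-2r})\}.$$
This tends to zero when $\kappa_1$ is large, because $2r\gamma>d$.

**Step 3: The priors concentrate on the model.** The $x_B$ have bounded fourth moments. Hence, with probability $1-o(1)$, $J^{-1}\sum_Bx_B^2$ is below a constant depending only on $r$. On that event, $\|\theta\|\lesssim1/\omega$ and $\|\nabla\theta\|\lesssim1/(\omega h)$. Extending $\theta$ by zero, we obtain
$$\|\theta(\cdot+t)-\theta\|\lesssim\omega^{-1}\min(1,|t|/h)\lesssim\kappa_1^{-1}|t|^\gamma,$$
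with constants free of $\kappa_1$. Assumption 6 follows for large $\kappa_1$.

**Step 4: The targets are separated.** On the same event, (6) and Lemma C.6 give
$$\chi_\rho=\chi_\rho\big|_{\theta=0}+\kappa_0^2\omega^{-s}\Big\{\Gamma_\rho(\omega)\,\frac1J\sum_B\int\sin(x_B\upsilon(t))\,dt+O(1/\omega)\Big\}.$$
For $y\in[0,1]$, we have $\int p(x)\sin(yx)\,dx=0$ and $\int p(x)\sin x\sin(yx)\,dx=\hat p(1-y)/2$. By Chebyshev's inequality, the average over cubes converges in probability to
$$\pm\frac12\int\hat p(1-\upsilon(t))\,dt\ne0.$$
If $1-\rho\le\kappa\epsilon_n^2$ with $\kappa$ small, then $\Gamma_\rho(\omega)\gtrsim1$.

Condition each prior on the event of Step 3 and on the average being close to its limit. This changes the data laws by $o(1)$. The targets are now separated by a multiple of $\omega^{-s}\asymp\epsilon_n^s$, and Section B.1 completes the proof. ∎

*Proof of Remark 4.1.* Fix $t>0$. Repeat the argument with $X=n^t$, $\omega\asymp\kappa_1X/\epsilon_n$ and $r>\max(3,1/t)$. Now $|\theta|\le\epsilon_n/\kappa_1$, and every draw satisfies $|\theta(c)-\theta(c')|\lesssim\kappa_1^{-1}|c-c'|^\gamma$. The density $1-\theta(c)\tau'(v)$ therefore has the required smoothness. At $\rho=1$, Steps 2 and 4 give a lower bound of order $n^{-ts}\epsilon_n^s$. ∎

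## C Supplementary Lemmas

**Lemma C.1 (The copula operator).**

(a) $T$ is self-adjoint and positive semidefinite, and it fixes constants. It does not increase $\|\cdot\|$, $\|\cdot\|_\infty$ or $\mathrm{TV}$.

(b) $\int w\,|(Tf)'|^2\lesssim\mathrm{Lip}(f)^2$.

(c) If $\rho<1$, then $|(Tf)^{(j)}|\lesssim\|f\|_\infty(k_\rho/w)^j$ for $j=1,2$, and $\int w\,|(Tf)''|\lesssim k_\rho\mathrm{TV}(f)$.

*Proof.* The operator $T_\rho=T_{\sqrt\rho}^2$ is a symmetric Markov operator that preserves monotonicity. This gives (a).

Put $x=\Phi^{-1}(u)$, $\sigma=\sqrt{1-\rho^2}$ and $H(x)=\mathbb Ef(\Phi(\rho x+\sigma\xi))$. Then
$$(Tf)'=H'/\Phi',\qquad (Tf)''=(H''+xH')/\Phi'^2,\qquad (1+|x|)\,w(u)\lesssim\Phi'(x),$$
the last by Mills' inequality.

For (b), the integral is $\lesssim\int H'^2dx$, and $|H'(x)|\le\rho\,\mathrm{Lip}(f)\,\mathbb E\Phi'(\rho x+\sigma\xi)$. Jensen's inequality gives the claim.

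For (c), differentiate the Gaussian kernel. This gives $|H^{(j)}|\lesssim\|f\|_\infty\sigma^{-j}$ and $\int|H^{(j)}|\,dx\lesssim\mathrm{TV}(f)\sigma^{1-j}$. Finally, $1/\sigma\le k_\rho$. ∎

**Lemma C.2 (Pseudo-outcomes).** Let $\mathcal F$ be generated by all the $(C_i,Z_i,V_i)$ and the control-arm data. There is an event in $\mathcal F$ of probability $1-O(1/n)$ on which, for all $\mathcal F$-measurable weights,
$$\mathbb E\Big[\Big|\sum_{Z_i=1}W_i(A_i-\mu_i)\Big|\ \Big|\ \mathcal F\Big]\lesssim(\ell^s+n^{-1/2})\Big(n\sum_iW_i^2\Big)^{1/2}.$$

*Proof.* By Chernoff's bound, every group has $\gtrsim\log^2n$ members with the stated probability. Condition on $\mathcal F$ and write $g_i=g_1(m\mid V_i,C_i)$. The variables $\hat\mu_i$, $\hat g_i$ and $(M_i,Y_i)$ are independent, and
$$\mathbb E[A_i\mid\hat\mu_i,\hat g_i]-\mu_i=(\hat\mu_i-\mu_i)(1-g_i/\hat g_i).\tag{8}$$

For $S\sim\mathrm{Bin}(k,p)$ and an integer $j\ge1$,
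$$\mathbb E\frac{k+1}{S+1}=\frac{1-(1-p)^{k+1}}p,\qquad\mathbb E(S+1)^{-j}\le\frac{j!}{\{(k+1)p\}^j}.$$
The count in $\hat g_i$ lies stochastically between two binomials with success probabilities $g_i+O(\ell^\beta)$, both at least $1/L$. Hence $|1-g_i\mathbb E\hat g_i^{-1}|\lesssim\ell^\beta$ and $\mathbb E\hat g_i^{-2}\lesssim1$.

A group contains nobody with $M=m$ with probability $O(1/n)$. Conditioning on the mediators therefore gives $|\mathbb E\hat\mu_i-\mu_i|\lesssim\ell^\alpha$. By (8), $|\mathbb EA_i-\mu_i|\lesssim\ell^s$.

Now consider a cell whose groups have size $\asymp n'$. Let $S_{-j}$ count the other members of $j$'s group with $M=m$. Setting $I_j$ to zero changes $\hat\mu_i$ by at most $(1+S_{-j})^{-1}$. It changes $\hat g_i^{-1}$ by $O(n'(1+S_{-j})^{-2})$. By the Efron–Stein inequality, both have variance $O(1/n')$, and so does (8).

Condition on the other two groups and decompose the variance. The sum $\sum W_iA_i$ over one group has variance
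$$\lesssim\sum W_i^2+\Big(\sum|W_i|\Big)^2\Big/n'\lesssim\sum W_i^2.$$
Each cell has three groups, and different cells are independent. The left side of the lemma is thus $\lesssim\ell^s\sum|W_i|+(\sum W_i^2)^{1/2}$. Cauchy–Schwarz completes the proof. ∎

**Lemma C.3 (Pooling within cubes).** The functions $\bar a_B$ and $\bar b_B$ are $(\alpha,1/h)$- and $(\beta,1/h)$-regular. With $p_B=\mathbb P(C\in B)$,
$$\Big|\mathbb E\langle a_C,Tb_C\rangle-\sum_Bp_B\langle\bar a_B,T\bar b_B\rangle\Big|\lesssim h^{s\gamma}.$$

*Proof.* Fix $B$ and a point $c_B\in B$. Let $\nu$ be the law of $C$ given $C\in B$. The inverse $\bar Q_z$ of $\bar F_z$ is $L$-Lipschitz. Thus $a^\dagger(u)=\mu(m,\bar Q_1(u),c_B)$ is $\alpha$-Hölder, and $\|\bar a-a^\dagger\|_\infty\lesssim h^\alpha$. The same argument applies to $\bar b$.

Put
$$\delta(c)=h+\sum_z\|F_z(\cdot\mid c)-\bar F_z\|_\infty,\qquad\delta_B^2=\int\delta^2d\nu.$$
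Apply Jensen's inequality and average Assumption 6 over $|t|_\infty\le h$. This gives $\sum_Bp_B\delta_B^2\lesssim h^{2\gamma}$. Also $|Q_z(u\mid c)-\bar Q_z(u)|\le L\delta(c)$, so
$$\|a_c-\bar a\|_\infty\lesssim\delta(c)^\alpha,\qquad\|b_c-\bar b\|_\infty\lesssim\delta(c)^\beta.$$

Let $e_a=\int a_c\,d\nu-\bar a$ and $e_b=\int b_c\,d\nu-\bar b$. The error in cube $B$ equals
$$\int\langle a_c-\bar a,T(b_c-\bar b)\rangle\,d\nu+\langle e_a,T\bar b\rangle+\langle T\bar a,e_b\rangle .$$
The first term is $O(\delta_B^s)$, because $s\le2$.

For the second term, we have $\|e_a\|_\infty\lesssim\delta_B^\alpha$, and the primitive of $e_a$ is smaller still. Put $u_c=F_1(\bar Q_1(u)\mid c)$. Then $|u_c-u|\le\delta(c)$ and $\int u_c\,d\nu=u$. The definition of $\bar a$ gives $\int_0^u\bar a=\int\int_0^{u_c}a_c(t)\,dt\,d\nu$. Therefore
$$\Big|\int_0^ue_a\Big|=\Big|\int\!\!\int_{u_c}^u\{a_c(t)-a^\dagger(u)\}\,dt\,d\nu\Big|\lesssim\delta_B^{1+\alpha}.$$

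Split $\bar b$ by (1) at $j=\max(1,1/\delta_B)$. Integrate by parts against $T\bar b_{[j]}$, using Lemma C.1(a). Bound the remainder by sup norms. We obtain
$$|\langle e_a,T\bar b\rangle|\lesssim\delta_B^{1+\alpha}\delta_B^{\beta-1}+\delta_B^\alpha\delta_B^\beta\lesssim\delta_B^s.$$
The third term is symmetric. Finally, $\sum_Bp_B\delta_B^s\lesssim h^{s\gamma}$ by concavity. ∎

**Lemma C.4 (Matching by sample ranks).** Let $G_0,G_1$ be the empirical quantile functions of independent uniform samples of sizes $\asymp N$. Put $k=\min(\sqrt N,k_\rho)$, and let $a$ and $b$ be $(\alpha,k)$- and $(\beta,k)$-regular. Then
$$D=\langle a\circ G_1,T(b\circ G_0)\rangle-\langle a,Tb\rangle$$
satisfies $(\mathbb ED^2)^{1/2}\lesssim r_N(\rho)$. If $k_\rho\le\sqrt N$, then also $|\mathbb ED|\lesssim k_\rho^{2-s}(\log N)/N$.

*Proof.* Write
$$D=\langle a\circ G_1-a,T(b\circ G_0)\rangle+\langle b\circ G_0-b,Ta\rangle.$$
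We treat the first term conditionally on $G_0$, using only that $G_0$ is monotone. The second then follows by exchanging roles.

Write $G=G_1$, let $N$ denote its sample size, and let $F_N$ be its empirical distribution function. Define
$$\Delta(f,\psi)=\langle f\circ G-f,\psi\rangle,\qquad\|\psi\|_*=\|\psi\|_\infty+\int\sqrt w\,|d\psi|.$$
For $1\le j\le k$, split $T(b\circ G_0)=\psi_j+\tilde\psi_j$, where $\psi_j=T(b_{[j]}\circ G_0)$. Lemma C.1 gives
$$\|\psi_j\|_*\lesssim j^{1-\beta},\qquad\|\tilde\psi_j\|_\infty\lesssim j^{-\beta},\qquad\text{and}\quad\|\tilde\psi_k\|_*\lesssim k^{1-\beta}\ \text{ if }k=k_\rho.\tag{9}$$

**Step 1: Second moment.** We claim that
$$\{\mathbb E\Delta(f,\psi)^2\}^{1/2}\le N^{-1/2}\min\{\mathrm{Lip}(f)\|\psi\|_\infty,\ \|f\|_\infty\|\psi\|_*\}.\tag{10}$$
The first bound follows from $\int|G(u)-u|\,du=\int|F_N(t)-t|\,dt$. For the second, write
$$\Delta(f,\psi)=\Big\{\frac1N\sum_i(f\psi)(U_i)-\int f\psi\Big\}+\langle f\circ G,\psi-\psi\circ G\rangle.$$
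The last term is almost surely at most $\|f\|_\infty\int|F_N(t)-t|\,|d\psi|(t)$ in absolute value. Minkowski's inequality and $\mathrm{Var}\,F_N(t)=w(t)/N$ prove (10).

Let $2^J\le k<2^{J+1}$, and decompose
$$a=a_{[1]}+\sum_{i=1}^J(a_{[2^i]}-a_{[2^{i-1}]})+(a-a_{[2^J]}).$$
Pair the level-$i$ term with $\psi_{2^i}$ using the second bound in (10), and with $\tilde\psi_{2^i}$ using the first. It contributes $O(N^{-1/2}2^{i(1-s)})$.

The last term has sup norm $O(k^{-\alpha})$. Against $\psi_k$, it contributes $O(N^{-1/2}k^{1-s})$. The same bound holds against $\tilde\psi_k$, by (9) and (10) if $k=k_\rho$, and by sup norms if $k=\sqrt N$. The sum is $O(r_N(\rho))$.

**Step 2: Two bounds on the mean.** We have $\mathbb E\Delta(f,\psi)=\langle f,\mathcal K\psi-\psi\rangle$, where $\mathcal K$ is the Kantorovich operator
$$\mathcal K\psi(u)=\mathbb E\,\psi\big(\{\mathrm{Bin}(N-1,u)+\mathrm{Unif}(0,1)\}/N\big).$$
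It is positive and preserves integrals.

For $\psi=\mathbf 1_{(t,1]}$, the primitive of $\mathcal K\psi-\psi$ is $\mathbb E(F_N(u)-t)_+-(u-t)_+$. This is nonnegative and vanishes at both endpoints. By the trapezoid rule, its integral is
$$\frac1{N+1}\sum_{r=0}^N(r/N-t)_+-\frac{(1-t)^2}2\le\frac{2w(t)}N.$$
Integrating by parts and superposing such steps gives
$$|\mathbb E\Delta(f,\psi)|\le2N^{-1}\mathrm{Lip}(f)\|\psi\|_*.\tag{11}$$

Next take $\psi(u)=(u-t)_+$ with $t\ge1/2$. The random argument in $\mathcal K\psi(u)$ has mean $u+(1/2-u)/N$, so Jensen's inequality gives $\mathcal K\psi-\psi\ge-1/(2N)$. This difference is nonnegative on $[0,t]$ and integrates to zero. Its $L^1$ norm is therefore at most $(1-t)/N$. The case $(t-u)_+$ with $t\le1/2$ is symmetric. Taylor's formula at $1/2$ now yields
$$\|\mathcal K\psi-\psi\|_1\le N^{-1}\Big\{|\psi'(1/2)|+2\int w\,|d\psi'|\Big\}.\tag{12}$$

**Step 3: Bias.** Let $k=k_\rho$. By Lemma C.1(c), the bound (12) is $O(k^{2-\beta}/N)$ for $\psi_k$.

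For $\tilde\psi_k$, first extend its restriction to $[1/N,1-1/N]$ continuously by constants. This changes it by $O(k^{-\beta}/N)$ in $L^1$. Lemma C.1(c) and (12) then give $O(k^{2-\beta}(\log N)/N)$.

Pair these bounds with $\|a-a_{[k]}\|_\infty\lesssim k^{-\alpha}$. For $a_{[k]}$, use (9) and (11). The total is $O(k^{2-s}(\log N)/N)$. ∎

**Lemma C.5 (Unbiased rank scores).** Let $(U_i,X_i)$, $i\le N$, be i.i.d., with $U_i$ uniform and $X_i\in[0,1]$. Let $f(u)=\mathbb E[X\mid U=u]$ be $(\alpha,K)$-regular, with $K\le N/2$. Let $\hat f$ be the polynomial estimator, and put
$$\lambda_k=\prod_{j=1}^k\frac{N+j}{N-j}\le e^{4k^2/N}\qquad(k\le K).$$
Then $\mathbb E\hat f=\Pi_Kf$. For a polynomial $\phi$ of degree at most $k$, where $1\le k\le K$:

(a) $N^{-1}\sum_r\phi^*(r)^2=\sum_j\lambda_j\langle\phi,P_j\rangle^2$;

(b) $\mathrm{Var}\langle\hat f,\phi\rangle\lesssim N^{-1}\lambda_kk^{2-2\alpha}\|\phi\|^2$;

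(c) $\mathbb E\|\hat f-\Pi_Kf\|^2\lesssim\lambda_K(K/N+N^{-\alpha}+K^{-2\alpha})$.

*Proof.* We have $\langle\hat f,\phi\rangle=N^{-1}\sum_iX_i\phi^*(R_i)$. Given $(U_i,X_i)$, the rank $R_i$ is $\mathrm{Bin}(N-1,U_i)$. This proves unbiasedness.

(a) We use the diagonalization of Derriennic (1981). The rank $R$ is uniform, and
$$\mathbb E[U^j\mid R]=\prod_{l=1}^j\frac{R+l}{N+l}.$$
The self-adjoint operator $\phi\mapsto\mathbb E[\mathbb E\{\phi(U)\mid R\}\mid U]$ therefore sends $u^j$ to $u^j/\lambda_j$ plus terms of lower degree. Hence it sends $P_j$ to $P_j/\lambda_j$. It follows that $P_j^*(R)=\lambda_j\mathbb E[P_j(U)\mid R]$, and so $\mathbb E[P_j^*(R)P_l^*(R)]=\lambda_j\mathbf 1\{j=l\}$. This proves (a).

Since $\lambda-1\le\lambda\log\lambda$, we also obtain
$$\mathbb E\{\phi^*(R)-\phi(U)\}^2\le(\lambda_k-1)\|\phi\|^2\le4N^{-1}k^2\lambda_k\|\phi\|^2.\tag{13}$$

(b) Split the mark as $X_i=\{X_i-f(U_i)\}+f_{[k]}(U_i)+(f-f_{[k]})(U_i)$.

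- Given the $U_i$, the first parts are independent and centered. By (a), they contribute variance at most $\lambda_k\|\phi\|^2/N$.
- The second parts contribute $N^{-1}\sum_rf_{[k]}(U_{(r+1)})\phi^*(r)$. Each order statistic has variance at most $1/N$. By Minkowski's inequality and (a), the variance is at most $\mathrm{Lip}(f_{[k]})^2\lambda_k\|\phi\|^2/N$.
- In the third parts, replace $\phi^*(R_i)$ by $\phi(U_i)$. By (1) and (13), this costs $O(k^{1-\alpha}(\lambda_k/N)^{1/2}\|\phi\|)$ in root mean square. What remains is an i.i.d. average with variance $O(\|\phi\|^2/N)$.

(c) Summing over $P_0,\dots,P_K$, the centered parts $X_i-f(U_i)$ contribute at most $(K+1)\lambda_K/N$. By duality, Cauchy–Schwarz and (a), the parts $f(U_i)$ contribute at most $\lambda_K\max_r\mathrm{Var}\,f(U_{(r)})$. Regularity bounds this variance by $O(N^{-\alpha}+K^{-2\alpha})$. ∎

**Lemma C.6 (Response to a shift of ranks).** Let $(U,U')$ follow the Gaussian copula with $\rho\in[0,1]$. For $\omega,\omega'\in\{1,2,4,\dots\}$ and $|\theta|\le1/12$, put
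$$H(\theta)=\mathbb E[\zeta(U+\theta)\sin(\omega(U+\theta))\,\zeta(U')\cos(\omega'U')].$$
Then, uniformly in $\rho$, $\omega$ and $\omega'$,
$$H(\theta)-H(0)=\tfrac12\mathbf 1\{\omega=\omega'\}\,\Gamma_\rho(\omega)\sin(\omega\theta)+O(|\theta|),$$
where
$$\Gamma_\rho(\omega)=\mathbb E[\zeta(U)\zeta(U')\cos(\omega(U-U'))]\ge\max\Big\{0,\ \Big(\int\zeta\Big)^2-\omega^2(1-\rho)\Big\}.$$

*Proof.* We have $H=(H_++H_-)/2$, where
$$H_\pm(\theta)=\mathbb E[\zeta(U+\theta)\zeta(U')\sin(\omega\theta+\omega U\pm\omega'U')].$$
Write $U=\Phi(S+D)$ and $U'=\Phi(S-D)$. Here $S$ and $D$ are independent centered normals with variances $(1+\rho)/2$ and $(1-\rho)/2$.

Condition on $D$. The integrand vanishes unless $U,U'\in[1/4,3/4]$. On that set, $\Phi'(S\pm D)/\Phi'(0)\in[3/4,1]$.

Set aside the case of $H_-$ with $\omega=\omega'$. In every other case, the phase $\Omega(S)=\omega U\pm\omega'U'$ satisfies
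$$|\Omega'|\ge\tfrac14\Phi'(0)\max(\omega,\omega'),\qquad|\Omega''|\lesssim\max(\omega,\omega').$$
Differentiating in $\theta$ costs a factor of order at most $\omega$. One integration by parts in $S$ recovers it, since the variance of $S$ lies in $[1/2,1]$. Thus $|H_\pm'|\lesssim1$ in these cases.

In the remaining case, replace $\zeta(U+\theta)$ by $\zeta(U)$ at a cost of $O(|\theta|)$. Exchangeability of $(U,U')$ then gives $H_-(\theta)=\Gamma_\rho(\omega)\sin(\omega\theta)+O(|\theta|)$ and $H_-(0)=0$.

Finally, $\Gamma_\rho(\omega)$ is the sum of $\langle f,Tf\rangle$ over $f=\zeta\cos(\omega\,\cdot)$ and $f=\zeta\sin(\omega\,\cdot)$. It is therefore nonnegative. The other lower bound follows from $\cos x\ge1-x^2/2$, $\langle\zeta,T\zeta\rangle\ge(\int\zeta)^2$ and $\mathbb E(U-U')^2\le1-\rho$. ∎
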